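# Small Steps: A Short Proof of Constant Regret for Myopic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender learns about an option only when someone tries it, and self-interested users would rather leave the trying to others. Maran, McMahan and Sauerberg showed that, for independent and persistent rewards, their *independent phases mechanism* is incentive-compatible and has constant regret. We give a short proof of their theorem. The incentive constraints of each agent reduce to a single inequality, and that inequality holds whenever exploration advances in small enough steps. Consequently no agent has to be made indifferent: a fine uniform grid works, and the original thresholds advance at least as fast as the grid. The proof covers all independent priors with finite means, including unbounded priors and priors with point masses.

**Keywords:** Incentivized Exploration · Information Design · Multi-Armed Bandits · Bayesian Incentive Compatibility

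## 1 Introduction

A restaurant guide knows only what its readers report. If every reader books the place that currently looks best, a better restaurant next door may never be reviewed. Readers as a group would gain if one of them tried it, but none of them wants to risk a dinner.

The guide has one advantage: it has seen the reports and its readers have not. A reader sent to an unfamiliar restaurant cannot tell whether it is untested or has already proved excellent. If the second explanation is likely enough, she will go.

The *myopic multi-armed bandit problem* (MMAB) models this situation. Maran, McMahan and Sauerberg [4] proposed the independent phases mechanism (IPM) for it. Their main theorem says that agents are willing to follow IPM and that its total loss stays bounded however many agents arrive. This paper gives a simpler proof of that theorem.

### 1.1 Past Work

Kremer, Mansour and Perry [3] introduced the model and found the optimal policy for two arms. It partitions the range of the first reward into intervals, one per agent, and an agent explores when the reward lands in her interval. Maran et al. [4] apply this construction to each arm in turn, comparing it with the best of the earlier arms. The mechanism studied here is theirs, including its fixed phase lengths and its fallback to the next arm. Cohen and Mansour [2] give an optimal policy for many arms with restricted supports. Mansour et al. [6] obtain constant regret for finite state spaces.

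The shortest related arguments we know concern other mechanisms. Mansour, Slivkins and Syrgkanis [5] hide a randomly chosen explorer among many agents who exploit; see [9] for an exposition. Their argument assumes that each arm has a chance of looking strictly best. Bahar, Smorodinsky and Tennenholtz [1, Section 2.1] treat two arms with bounded, atomless rewards. They build a partition by repeated use of the intermediate value theorem, and show that it is finite by bounding the probability of its cells from below.

We borrow from both. That a fixed gain pays for rare exploration, and that advice to exploit needs no further justification, are ideas used in [5]. Measuring progress by the probability of a cell appears in [1].

Finally, Sellke and Slivkins [8, Section 8] characterize the explorable arms for stochastic rewards. Our Lemma 1 is a counterpart for persistent rewards. A version of its first claim is stated without proof in [4].

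### 1.2 Our Contributions

The proof in [4] has one lemma for each of the three possible recommendations, with subcases for the agent's position relative to the explorer. It then bounds the length of a phase by summing the equations that make successive agents indifferent. We replace this with two steps.

1. We show the agent the rewards of all earlier arms. Even then, only one kind of deviation can tempt her, and one inequality rules it out (Theorem 2).
2. That inequality holds for *every* sufficiently small step (Lemma 2). This supplies an explicit partition and also shows that the original thresholds finish.

No indifference equation is solved or summed. Unlike [1], the argument needs no intermediate value construction, no bound on the rewards and no restriction to two arms. Unlike [5], it needs no strictness assumption, and it uses no randomization when the priors are continuous. Point masses, which [4] leaves to the reader, require no separate case. Section 5 corrects a boundary case in the definition of explorability in [4].

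## 2 Preliminaries

There are $m$ arms with independent rewards $R_1,\dots,R_m$ and finite means $\mu_1\ge\dots\ge\mu_m$. The distributions are common knowledge. Each reward is drawn once, and every pull of arm $j$ pays $R_j$. Let $b_j\in(-\infty,\infty]$ be the supremum of the support of $R_j$.

We write $x^+=\max(x,0)$ and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. Relations between random variables or events hold almost surely.

### 2.1 Policies

Agents $t=1,2,\dots$ arrive in order. A *policy* recommends an arm $a^t$ to agent $t$, using the rewards observed so far and a private random seed independent of the rewards. The agent knows the policy and her position, and sees only $a^t$.

**Definition 1.** *A policy is* Bayesian incentive-compatible *(BIC) if, when its recommendations are followed,*
$$\mathbb E[R_\ell-R_j;\ a^t=\ell]\ge0\qquad\text{for all agents } t \text{ and arms } \ell,j. \tag{1}$$

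The *welfare* of a policy with $n$ agents is $\sum_{t\le n}\mathbb E[R_{a^t}]$. The *offline-best* benchmark is $n\,\mathbb E[\max_jR_j]$, and the *second-best* benchmark is the supremum of the welfare over BIC policies. *Regret* is the benchmark minus the welfare. It is *constant* if it has an upper bound that does not depend on $n$.

As in [4, Section 1.2], an arm is *explorable* if some BIC policy recommends it with positive probability. We say that arm $h$ *dominates* arm $j$ if $\Pr[R_h>\mu_j]=1$. The explorable arms will turn out to be exactly the undominated ones.

## 3 Mechanism

### 3.1 Intuition

Suppose the principal knows the best reward $M$ among arms $1,\dots,k-1$ and wants to learn arm $k$. If $M\le\mu_k$, the next agent is happy to try it. Sometimes arm $k$ then turns out better than $M$. This possibility gives every later agent a fixed expected gain from obeying a recommendation of arm $k$.

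The principal spends that gain on the remaining values of $M$. She cuts them into slices and makes one agent responsible for exploring on each slice. A slice of small probability has small expected cost, so finitely many slices suffice. To speak of small slices for any distribution, we work with the rank of $M$ in place of its value.

### 3.2 Mechanism

We set up notation for the phase devoted to arm $k\ge2$, suppressing the dependence on $k$. Let $M=\max_{j<k}R_j$, let $i$ be the least index attaining this maximum, and let $F$ be the distribution function of $M$. The *fallback arm* is $f=i$ if $M\ge\mu_{k+1}$ and $f=k+1$ otherwise, with $\mu_{m+1}=-\infty$.

Let the seed $V$ be uniform on $[0,1]$. The *rank* of $M$ is
$$U=(1-V)\,F(M-)+V\,F(M),$$
which is simply $F(M)$ when $F$ is continuous. This is the standard distributional transform [7], and $U$ is uniform on $[0,1]$. Indeed, if we generate $M$ as the quantile $F^{-1}(W)$ of a uniform $W$, then given $M$, both $W$ and $U$ are uniform on $[F(M-),F(M)]$. For each $x$,
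$$\{M\le x\}=\{U\le F(x)\}, \tag{2}$$
because the first event is contained in the second and both have probability $F(x)$.

Put $q=F(\mu_k)$ and $p=F(b_k)$, with $F(\infty)=1$, so that $q\le p$. For $0\le u\le v\le 1$, the *surplus* of the step from $u$ to $v$ is
$$S(u,v)=\mathbb E[(R_k-M)^+;\ U\le u]-\mathbb E[M-\mu_k;\ u<U\le v]. \tag{3}$$

**Definition 2.** *A* schedule *is a finite, nonrandom sequence $0=u_0\le u_1\le\dots\le u_L=p$ such that $u_1\ge q$ and $S(u_{t-1},u_t)\ge0$ for $t=1,\dots,L$.*

The *maximal rule* starts at $u_0=0$, takes $u_t$ to be the largest $v\in[u_{t-1},p]$ with $S(u_{t-1},v)\ge0$, and stops on reaching $p$. A largest $v$ exists because $S(u,u)\ge0$ and $S$ is continuous in $v$. We will show that this rule produces a schedule.

IPM runs as follows.

0. Delete the dominated arms, and let $m$ be the number that remain.
1. Recommend arm 1 to the first agent.
2. For $k=2,\dots,m$, run the *$k$-phase* with a schedule $u_0,\dots,u_L$ fixed in advance. The phase has $L$ agents, and its $t$-th agent is recommended
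$$a=\begin{cases}k&\text{if } u_{t-1}<U\le u_t,\\ k&\text{if } U\le u_{t-1}\text{ and }R_k>M,\\ f&\text{otherwise.}\end{cases} \tag{4}$$
3. Recommend a best arm among $1,\dots,m$ to all later agents.

**Observation 1.** *The principal has the information needed to run IPM.*

*Proof.* She knows $M$ and $i$ when the 2-phase begins. Suppose she knows them when the $k$-phase begins. Rule (4) consults $R_k$ only if $U\le u_{t-1}$, in which case an earlier agent of the phase has pulled arm $k$. If nobody pulls arm $k$ during the phase, then $U>p$, so $M>b_k\ge R_k$ by (2). Either way, she ends the phase knowing the maximum of $R_1,\dots,R_k$ and the least index attaining it. ∎

*Remark 1.* For continuous priors, the maximal rule gives exactly the mechanism of [4]. The thresholds there, starting from $s_0=-\infty$, are
$$s_t=\sup\big\{s\le b_k:\ \mathbb E[M-\mu_k;\ s_{t-1}<M\le s]\le\mathbb E[(R_k-M)^+;\ M\le s_{t-1}]\big\}.$$
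By (2) and continuity, $u_t=F(s_t)$. Their phase ends when the threshold stops moving, which by Lemma 2 below happens exactly when $u_t=p$. They recommend arm $i$ when $U>u_t$, and so does (4), since then $M>\mu_k\ge\mu_{k+1}$. In all other cases their rule reads the same as (4).

## 4 Analysis

The following is Theorem 1 of [4], extended to arbitrary schedules.

**Theorem 1 (Main Result).** *Let the rewards be independent with finite means. The maximal rule produces a schedule in every phase. With these schedules, or with any others, IPM is BIC and its regret against the second-best is constant. If every arm is explorable, its regret against the offline-best is constant as well.*

We first justify step 0, then check incentives, and finally bound the phase lengths and the regret.

**Lemma 1.** *No BIC policy recommends a dominated arm. A policy that is BIC after the dominated arms are deleted is also BIC in the original instance.*

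*Proof.* Suppose $h$ dominates $j$, and let $t$ be the first time at which a policy recommends $j$ with positive probability. Since $R_j$ has not yet been observed, the event $\{a^t=j\}$ is determined by the seed and the other rewards. Hence
$$\mathbb E[R_j-R_h;\ a^t=j]=\mathbb E[\mu_j-R_h;\ a^t=j]<0,$$
which violates (1).

For the second claim, let $h$ dominate the first dominated arm. Then $h$ has a larger mean than that arm, so it comes earlier and is not deleted. Since the means are nonincreasing, $h$ dominates every deleted arm $j$. A policy on the remaining arms is independent of $R_j$, so
$$\mathbb E[R_j;\ a^t=\ell]=\mu_j\Pr[a^t=\ell]\le\mathbb E[R_h;\ a^t=\ell].$$
Thus the constraint against $j$ follows from the constraint against $h$. ∎

From now on, the arms $1,\dots,m$ are the undominated ones.

**Theorem 2.** *IPM is BIC for every choice of schedules.*

*Proof.* The first agent is given an arm of highest mean, and the agents in step 3 are given a best arm. So consider the $t$-th agent of the $k$-phase, with recommendation $a$. Imagine that she is also shown $Z=(R_1,\dots,R_{k-1},V)$, which determines $M$, $U$ and $f$. Let $X_j=\mathbb E[R_j\mid Z,a]$ be her resulting estimate of arm $j$.

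For $j<k$ we have $X_j=R_j\le M$. For $j>k$ we have $X_j=\mu_j$, because $a$ is a function of $(Z,R_k)$. As for arm $k$, the recommendation reveals whether $R_k>M$ if $U\le u_{t-1}$, and reveals nothing otherwise. Therefore
$$X_k\ge\mu_k\ \text{ on }\{a=k\},\qquad X_k\le M\ \text{ on }\{a=f\}.$$
The first bound holds because conditioning on an upper tail cannot lower a mean. The second holds because either she has learned that $R_k\le M$, or else $U>u_t\ge q$ and so $X_k=\mu_k<M$ by (2).

It follows that on $\{a=f\}$ the estimate $X_f=\max(M,\mu_{k+1})$ is the largest of all, and that on $\{a=k\}$ we have $X_k\ge X_j$ for every $j\ge k$. Since $\mathbb E[R_\ell-R_j;\,a=\ell]=\mathbb E[X_\ell-X_j;\,a=\ell]$, this proves (1) except when $\ell=k$ and $j<k$. In that case,
$$\mathbb E[R_k-R_j;\ a=k]\ \ge\ \mathbb E[R_k-M;\ a=k]\ =\ S(u_{t-1},u_t)\ \ge\ 0,$$
where the equality uses (4) and the independence of $R_k$ from $Z$. ∎

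**Lemma 2 (Small Steps).** *In each phase $q>0$ and $S(0,q)\ge0$. Moreover, there is a $\delta>0$ such that $S(u,v)\ge0$ whenever $q\le u\le v\le p$ and $v-u\le\delta$.*

*Proof.* Arm $k$ is undominated, so $q=\prod_{j<k}\Pr[R_j\le\mu_k]>0$. By (2), $S(0,q)=\mathbb E[(\mu_k-M)^+]\ge0$.

If $q=p$, the last claim says only that $S(p,p)\ge 0$, and we take $\delta=1$. Otherwise $\mu_k<b_k$, so
$$g=q\,\mathbb E[(R_k-\mu_k)^+]>0.$$
For $u\ge q$, the first term of (3) is at least $\mathbb E[(R_k-\mu_k)^+;\,M\le\mu_k]=g$.

Since $M$ is integrable, we can choose $c>0$ with $\mathbb E[(M-\mu_k-c)^+]\le g/2$. The term subtracted in (3) is then at most $c(v-u)+g/2$. So $\delta=g/(2c)$ works. ∎

**Theorem 3.** *In each phase, both the maximal rule and the grid $u_t=\min\{q+(t-1)\delta,\,p\}$, $t\ge1$, give schedules of length at most $1+\lceil1/\delta\rceil$. For any choice of schedules, let $T$ be the number of agents in steps 1 and 2, and let $R^*=\max_{j\le m}R_j$. Then the regret of IPM against the second-best is at most*
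$$T\,(\mathbb E[R^*]-\mu_1).$$
*The same bound holds against the offline-best if every arm of the original instance is explorable.*

*Proof.* By Lemma 2, the grid is a schedule, and the maximal rule satisfies $u_1\ge q$ and $u_{t+1}\ge\min\{u_t+\delta,p\}$ for $t\ge 1$. Both therefore reach $p$ within $1+\lceil1/\delta\rceil$ steps.

Summing (1) over $\ell$ with $j=1$ shows that every agent earns at least $\mu_1$ in expectation. Every agent after the first $T$ earns $R^*$. So the welfare of IPM is at least
$$n\,\mathbb E[R^*]-T\,(\mathbb E[R^*]-\mu_1).$$
By Lemma 1, no BIC policy has welfare above $n\,\mathbb E[R^*]$. If every arm is explorable, Lemma 1 also shows that no arm was deleted, so $n\,\mathbb E[R^*]$ is the offline-best. ∎

The quantities $T$ and $\mathbb E[R^*]\le\sum_j\mathbb E|R_j|$ are finite and do not depend on $n$. Theorem 1 therefore follows from Theorems 2 and 3.

## 5 Boundary Cases

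The first agent of the $k$-phase is recommended arm $k$ with probability $u_1\ge q>0$. Together with Lemma 1, this shows that an arm is explorable if and only if it is undominated. Two examples explain our treatment of ties and point masses. Neither is needed for the proof.

*Remark 2.* Section 2 of [4] tests explorability by asking that no arm's support have infimum strictly above $\mu_j$. This agrees with our condition except when such an infimum equals $\mu_j$ and carries no point mass. In that case the test accepts an arm that cannot be explored.

For example, let $R_1$ be uniform on $[0,2]$ and $R_2$ uniform on $[-1,1]$. Both arms pass the test. By Lemma 1, however, every BIC policy always recommends arm 1, and its regret against the offline-best is $n\,\mathbb E[(R_2-R_1)^+]=n/24$. So in the offline-best claim, "explorable" must have the meaning given in the introduction of [4], which is the one we use.

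The other claims hold under either reading. If such an arm is kept, the maximal rule stays at $0$ in its phase. That phase then only repeats the best arm seen so far, as step 3 would.

*Remark 3.* With point masses, the seed $V$ cannot be dispensed with. Let $R_1$ equal $1$ with probability $9/10$ and $0$ otherwise, and let $R_2=\pm2$ with equal probability. Both arms are explorable.

Suppose a deterministic policy ever recommends arm 2 when $R_1=1$. It first does so at some fixed time $t$, whatever the value of $R_2$. Then
$$\mathbb E[R_2-R_1;\ a^t=2]\le-\tfrac9{10}+\tfrac1{10}\,\mathbb E[R_2^+]<0.$$
Hence a deterministic BIC policy never explores when $R_1=1$, and it loses at least $9/20$ per agent against the offline-best.

## 6 Future Work

Maran et al. [4] ask whether their approach extends to correlated rewards and to heterogeneous agents. The small-steps estimate needs only an integrable cost and a positive gain from the first exploration, so it may carry over. The obstacle for correlated rewards lies in Theorem 2, where independence ensures that a recommendation says nothing about the arms after $k$. We have also made no attempt to minimize the regret constant.

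## References

[1] Gal Bahar, Rann Smorodinsky, and Moshe Tennenholtz. *Economic Recommendation Systems*. 2015. arXiv: 1507.07191.

[2] Lee Cohen and Yishay Mansour. *Optimal Algorithm for Bayesian Incentive-Compatible Exploration*. 2018. arXiv: 1810.10304.

[3] Ilan Kremer, Yishay Mansour, and Motty Perry. "Implementing the 'Wisdom of the Crowd'". In: *Journal of Political Economy* 122.5 (2014), pp. 988–1012.

[4] Ashwin Maran, Jeremy McMahan, and Nathaniel Sauerberg. *Noble Deceit: Optimizing Social Welfare for Myopic Multi-Armed Bandits*. Manuscript. URL: https://www.cs.utexas.edu/~njs/files/noble_deceit.pdf.

[5] Yishay Mansour, Aleksandrs Slivkins, and Vasilis Syrgkanis. "Bayesian Incentive-Compatible Bandit Exploration". In: *Operations Research* 68.4 (2020), pp. 1132–1161. arXiv: 1502.04147.

[6] Yishay Mansour, Aleksandrs Slivkins, Vasilis Syrgkanis, and Zhiwei Steven Wu. *Bayesian Exploration: Incentivizing Exploration in Bayesian Games*. 2016. arXiv: 1602.07570.

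[7] Ludger Rüschendorf. "On the Distributional Transform, Sklar's Theorem, and the Empirical Copula Process". In: *Journal of Statistical Planning and Inference* 139.11 (2009), pp. 3921–3927.

[8] Mark Sellke and Aleksandrs Slivkins. *The Price of Incentivizing Exploration: A Characterization via Thompson Sampling and Sample Complexity*. 2020. arXiv: 2002.00558.

[9] Aleksandrs Slivkins. *Exploration and Persuasion*. 2024. arXiv: 2410.17086.
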